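# Generalized Covariance Identification with Finitely Many Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Covariance (GCov) estimator of a causal-noncausal autoregression is consistent when the chosen residual transformations and lags identify the model. This paper asks whether non-Gaussianity alone can guarantee this. With finitely many lags it cannot. For total order two or more, and any finite set of transformations defined under all finite-variance errors, we construct a smooth non-Gaussian density under which all the GCov conditions hold exactly at a wrong lead-lag allocation. With an increasing number of lags, four transformations are enough: the standardized residual, its square, its sine and its cosine. They give consistent estimation, consistent order selection, and a consistent test with finite-sample level, for every non-Gaussian error distribution under which the process exists.

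## 1 Introduction

The lead-lag structure of a mixed causal-noncausal autoregression (MAR) cannot be recovered from its autocovariances. With non-Gaussian errors it can be recovered from the distribution of the whole process [Findley (1986), Cheng (1992), Chan, Ho and Tong (2006)]. The GCov estimator of Gourieroux and Jasiak (2017, 2023) uses only the autocovariances of $K$ transformations of the residuals at $H$ lags. Its theory assumes that these $K^2H$ numbers vanish only at the true model.

Manafi Neyazi (2025) studies the estimator under misspecification and builds tests of one lead-lag allocation against another, intended to work without distributional assumptions. That paper warns that non-informative transformations may lead to the acceptance of a false model, and it compares sets of transformations by supposing that one of them contains all the informative ones. Whether such a set exists is left open. Cubadda et al. (2024) document numerically how much the choice matters, and applied work makes it by simulation [Christiaens, Hambuckers and Hecq (2026)]. The available results on residual dependence either restrict the errors, for example through a nonzero third or fourth cumulant [Velasco and Lobato (2018)], or use infinitely many transformations. Jasiak and Manafi Neyazi (2023) let $K$ increase, and Velasco (2022) uses a continuum of complex exponentials together with an increasing number of lags.

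Our contributions are as follows. First, we prove that no finite choice of transformations and lags identifies MAR models of total order at least two for all non-Gaussian errors. For polynomial transformations this follows from moment matching. For general transformations it does not follow from counting equations, since the equations are nonlinear in the error density and one nonlinear equation can characterize the normal law. Nor does it follow from the known weakness of finitely many instruments [Bierens (1990), Domínguez and Lobato (2004)], since here the data must remain a MAR process with i.i.d. errors. We show that, after redundant conditions are removed, the GCov conditions have a derivative of full rank with respect to the error density at the normal law.

Second, we prove that only the number of lags needs to increase. A standardized linear process that is uncorrelated with itself, its sine and its cosine at all nonzero leads and lags is i.i.d. Thus a single fixed frequency can replace the continuum.

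Third, we show that adding the square extends this conclusion to samples with arbitrarily heavy tails. We obtain consistent estimation, order selection and specification testing without a density, a cumulant condition, or a moment of any positive order.

The scope of the results is limited in three ways. They are univariate. They concern identification and consistency, not limiting distributions or efficiency. For total order one, the negative result needs an algebraic condition on the transformations, which the usual choices satisfy but which we have not been able to remove.

**Outline:** Section 2 treats a fixed number of lags, and Section 3 an increasing number. Section 4 concludes. All proofs are in the Appendix.

## 2 GCov with Finitely Many Lags

### 2.1 The Model and the Objective Function

A MAR($r,s$) process is the stationary solution of
$$\Phi_0(L)\Psi_0(L^{-1})y_t=\epsilon_t,$$
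where $(\epsilon_t)$ is i.i.d. and the polynomials $\Phi_0,\Psi_0$ have degrees $r,s$, constant term one, and all roots outside the unit circle. Their coefficients form the vector $\theta_0$. A fitted model with coefficients $\beta$ has residuals $u_t(\beta)=\Phi(L)\Psi(L^{-1})y_t$.

For transformations $a=(a_1,\dots,a_K)'$, let $\Gamma^a(h;\beta)$ be the covariance matrix of $a(u_t(\beta))$ and $a(u_{t-h}(\beta))$. Let $\hat\Gamma^a(h;\beta)$ be its sample version, centered at the overall sample mean and divided by $T$. The GCov objective function is
$$L_T(\beta,H)=\sum_{h=1}^H\mathrm{Tr}\big[\hat\Gamma^a(h;\beta)\hat\Gamma^a(0;\beta)^{-1}\hat\Gamma^a(h;\beta)'\hat\Gamma^a(0;\beta)^{-1}\big],\tag{1}$$
with the Moore-Penrose inverse when needed.

### 2.2 Mirror Specifications

Suppose that $\Phi_0=\Phi_1\Lambda$, where $\Lambda(z)=\prod_{i=1}^q(1-\lambda_iz)$ is real and $|\lambda_i|<1$. The *mirror value* $\beta^*$ is the MAR($r-q,s+q$) parameter with $\Phi=\Phi_1$ and $\Psi=\Psi_0\Lambda$. Following Manafi Neyazi (2025), we call $q$ the order of misspecification. The mirror value satisfies the stationarity constraints. Up to a shift of time, its residuals are
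$$u_t=\sum_{j\ge0}c_j\epsilon_{t-j},\qquad \sum_{j\ge0}c_jz^j=\prod_{i=1}^q\frac{z-\lambda_i}{1-\lambda_iz}.\tag{2}$$
This filter has modulus one on the unit circle, so $(u_t)$ is serially uncorrelated. Only the nonlinear transformations can tell $\beta^*$ from $\theta_0$. Moving roots from the leads to the lags is the same problem in reverse time.

### 2.3 No Finite Set Is Always Informative

**Assumption 1:** Each $a_k$ is Borel measurable, and $\int a_k(x)^2(1+x^2)^{-n}dx<\infty$ for some $n$.

Let $\mathcal V$ be the linear span of $1,a_1,\dots,a_K$, with functions identified almost everywhere. Choose $g_1,\dots,g_J\in\mathcal V$ forming a basis of $\mathcal V$ modulo polynomials. With $Z$ standard normal, put
$$\mathcal Gg(z)=Eg(z+Z)-Eg(Z),\qquad A_i=\mathcal Gg_i.$$

**Assumption 2:** At least one of the following holds.

(i) $q\ge2$, and $\mathcal V$ contains no polynomial of degree two or more.

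(ii) If $P_1,\dots,P_J$ are real polynomials and $\sum_iP_iA_i$ is a polynomial, then $P_1=\dots=P_J=0$.

**Example 1:** When $q\ge2$, condition (i) holds for every family of measurable functions of at most linear growth. Condition (ii) holds whenever $J\le1$, because an entire rational function is a polynomial. This covers $(u,\dots,u^K)$, $(u,|u|)$, $(u,\log u^2)$ and $(\operatorname{sign}u,u^2)$. It also holds for powers combined with sines and cosines of distinct frequencies, because distinct exponentials are linearly independent over the polynomials.

Let $\varphi$ denote the standard normal density.

**Proposition 1:** Fix integers $q,H\ge1$ and $N\ge2$, and transformations satisfying Assumptions 1 and 2. For Lebesgue-almost every coefficient vector of $\Lambda$ and every $\varepsilon>0$, there is a positive, infinitely differentiable, non-Gaussian density $f_0$ such that:

(i) $f_0-\varphi$ has compact support, $|f_0/\varphi-1|\le\varepsilon$, and the first $N$ moments of $f_0$ are standard normal;

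(ii) if the errors have density $f_0$, then
$$\Gamma^a(h;\beta^*)=0,\qquad h=1,\dots,H.$$

**Proof:** See Appendices A.1 to A.3.

**Corollary 1:** Let $p\ge2$, let $H$ be finite, and let $a$ be any finite family of Borel functions. There is a MAR($p,0$) process with non-Gaussian errors of mean zero and variance one for which either $a(\epsilon_t)$ is not square integrable, or all the GCov conditions hold at a MAR($p-2,2$) parameter.

**Proof:** See Appendix A.4.

**Remark 1:** The autocovariances vanish exactly, so diagonal or regularized weighting does not help. Neither does standardization, since the residuals already have mean zero and variance one. If $a$ is polynomially bounded and $\Gamma^a(0;\beta^*)$ is invertible, the statistic $TL_T(\beta^*,H)$ stays bounded in probability, because the process (2) is geometrically mixing [Mokkadem (1988)].

**Remark 2:** Stationarity constraints alone do not make the model selection tests consistent. Take $a(u)=(u,u^2)'$ and a MAR(1,0) process whose errors have normal moments up to order four. The constrained pseudo-true value in MAR(0,1) is the mirror value. Its residuals have the same four moments, so the reverse binding function returns the original parameter. The consistency condition in Remark 7 of Manafi Neyazi (2025) therefore requires a restriction on the errors.

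## 3 GCov with an Increasing Number of Lags

### 3.1 Identification from One Frequency

**Proposition 2:** Let $u_t=\sum_{j\in\mathbb Z}c_j\epsilon_{t-j}$, where $\sum_jc_j^2=1$ and $(\epsilon_t)$ is i.i.d. with mean zero and variance one. Suppose that for every integer $h\ne0$,
$$\mathrm{Cov}(u_0,u_h)=\mathrm{Cov}(\cos u_0,u_h)=\mathrm{Cov}(\sin u_0,u_h)=0.$$
Then either $\epsilon_t$ is Gaussian or exactly one $c_j$ is nonzero. In both cases $(u_t)$ is i.i.d.

**Proof:** See Appendix A.5.

The coefficients of a wrong filter tend to zero without vanishing. One frequency for the residual therefore probes the characteristic function of the error at infinitely many frequencies, which accumulate at the origin.

From now on we use the transformations
$$a^*(w)=(w,\ w^2,\ \cos w,\ \sin w)'.$$
They satisfy Assumption 2(ii), so by Proposition 1 no fixed $H$ is enough for all error distributions. However, the distributions that escape $H$ lags must approach the normal law. This is false for powers, where a single discrete distribution can escape at all lags.

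**Corollary 2:** Fix a filter (2) with nonzero $\lambda_i$, and $\varepsilon>0$. There is an $H$ such that every standardized error distribution with finite fourth moment and $\Gamma^{a^*}(h;\beta^*)=0$ for $1\le h\le H$ is within Kolmogorov distance $\varepsilon$ of the standard normal.

**Proof:** See Appendix A.6.

### 3.2 Estimation and Model Selection

We now allow the truth to lie outside all the competing MAR classes.

**Assumption 3:** $y_t=\mu+\sum_{j\in\mathbb Z}\zeta_j\epsilon_{t-j}$, where $\zeta\ne0$ and $|\zeta_j|\le C\varrho^{|j|}$ for some $\varrho<1$. The errors are i.i.d., nondegenerate and non-Gaussian, with $E\log^+|\epsilon_t|<\infty$.

This includes noncausal and noninvertible ARMA processes. For a MAR process of positive order, the logarithmic moment is necessary for a stationary solution to exist [Brockwell and Lindner (2010)].

Let $\mathcal B_{r,s}$ be the compact set of coefficients of polynomials $\Phi,\Psi$ of degrees at most $r,s$ with no roots in the open unit disc. Up to a constant, $u_t(\beta)=\sum_jc_j(\beta)\epsilon_{t-j}$. We call $\beta$ *correct* if exactly one $c_j(\beta)$ is nonzero. The objective (1) is computed by applying $a^*$ to
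$$w_t(\beta)=\frac{u_t(\beta)-\bar u(\beta)}{\hat\sigma(\beta)},\qquad t=1,\dots,T,$$
where $\bar u$ and $\hat\sigma^2$ are the sample mean and variance. We set $L_T=0$ if $\hat\sigma=0$.

**Proposition 3:**

(i) If the residuals $u_t(\beta)$ are i.i.d., with any distribution, then $EL_T(\beta,H)\le32H/T$ for all $T\ge12$.

(ii) Under Assumption 3, let $\mathcal K\subset\mathcal B_{r,s}$ be compact and contain no correct value. There are $H_0<\infty$ and $\kappa>0$ such that
$$P\Big(\inf_{\beta\in\mathcal K}L_T(\beta,H_0)\ge\kappa\Big)\to1.$$

**Proof:** See Appendix A.7.

In the next two corollaries, $H_T\to\infty$ and $H_T/T\to0$.

**Corollary 3:** Let $(y_t)$ be MAR($r_0,s_0$) and satisfy Assumption 3.

(i) If $r\ge r_0$ and $s\ge s_0$, any minimizer of $L_T(\cdot,H_T)$ over $\mathcal B_{r,s}$, up to an $o_p(1)$ error, converges in probability to $\theta_0$ completed by zeros.

(ii) Fix $\bar p\ge r_0+s_0$. Among the pairs with $r+s\le\bar p$ and $\inf_{\mathcal B_{r,s}}L_T(\cdot,H_T)\le\sqrt{H_T/T}$, select one with the smallest $r+s$. The selected pair equals $(r_0,s_0)$ with probability tending to one.

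For testing, let $p_T(\beta)$ be the fraction of permutations of the residuals that give an objective at least as large as $L_T(\beta,H_T)$. As in Dufour (2006), we maximize over the parameter and put $p_T(r,s)=\sup_{\mathcal B_{r,s}}p_T(\beta)$.

**Corollary 4:** If $\mathcal B_{r,s}$ contains a correct value, then $P(p_T(r,s)\le\alpha)\le\alpha$ for every $T$ and every $\alpha\in(0,1)$. If it contains none and Assumption 3 holds, then $p_T(r,s)=O_p(H_T/T)$.

**Proof of Corollaries 3 and 4:** See Appendix A.8.

**Remark 3:** Each class is tested on its own. When the truth is a linear process outside two competing classes, both are eventually rejected. A rejection by the pairwise tests of Manafi Neyazi (2025) does not by itself reveal this situation.

## 4 Conclusion

For MAR models of total order at least two, the identification condition of the GCov estimator with finitely many transformations and lags is a restriction on the error distribution beyond non-Gaussianity. The restriction disappears when the sine and cosine of the standardized residual are added to the usual linear and quadratic transformations and the number of lags increases.

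Three questions remain. We do not know whether Proposition 1 holds without Assumption 2, or on its exceptional null set of parameters. The limiting distribution of the estimator in Corollary 3 has not been derived. Finally, the extension to vector autoregressions requires further work.

## A Appendix

### A.1 Derivative with Respect to the Error Density

In Appendices A.1 to A.3, $u_t$ is given by (2), and $c_j=0$ for $j<0$. Let $\mathcal D_N$ be the space of smooth compactly supported functions $\delta$ with $\int x^k\delta(x)dx=0$ for $0\le k\le N$. Given finitely many $\delta_\nu\in\mathcal D_N$, the function $f_\eta=\varphi+\sum_\nu\eta_\nu\delta_\nu$ is a positive density for small $\eta$.

**Lemma A.1:** Let $g,\tilde g$ satisfy Assumption 1, and let $h\ne0$. The map $\eta\mapsto\mathrm{Cov}_\eta(g(u_0),\tilde g(u_h))$ is continuously differentiable near zero and vanishes at zero. Its partial derivatives at zero are $\int\delta_\nu(x)k(x)dx$, where $k\in L^2(\varphi)$ does not depend on the $\delta_\nu$ and
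$$E\big[k(Z)e^{zZ-z^2/2}\big]=\sum_{j\ge0}\mathcal Gg(c_jz)\,\mathcal G\tilde g(c_{j+h}z).\tag{A.1}$$

**Proof:** Center $g$ and $\tilde g$ under $\varphi$. We have $(u_0,u_h)'=\sum_{j\in\mathbb Z}v_j\epsilon_{-j}$, with $v_j=(c_j,c_{j+h})'$ and $\sum_jv_jv_j'=I_2$. Hence $u_0$ and $u_h$ are independent standard normals at $\eta=0$, and some pair $v_{j_1},v_{j_2}$ is linearly independent. Define
$$G_\eta(x)=E_\eta\,(g\otimes\tilde g)(x+v_{j_1}\epsilon_{-j_1}+v_{j_2}\epsilon_{-j_2}),\qquad x\in\mathbb R^2.$$
This is the convolution of a tempered function with a Schwartz density. It is therefore smooth in $x$ with polynomially bounded derivatives, and it is a quadratic polynomial in $\eta$.

Let $W_n$ be the sum of $v_j\epsilon_{-j}$ over $|j|\le n$ with $j\ne j_1,j_2$, and let $W_{n,j}$ omit the $j$th term. Then $E_\eta G_\eta(W_n)$ is a polynomial in $\eta$, with partial derivatives
$$E_\eta(\partial_\nu G_\eta)(W_n)+\sum_j\int\delta_\nu(x)\,E_\eta G_\eta(W_{n,j}+v_jx)\,dx.$$
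Since $\int\delta_\nu=0$, the $j$th term is $O(|v_j|)$, uniformly in $n$ and small $\eta$. Each term converges uniformly as $n\to\infty$, and $\sum_j|v_j|<\infty$. Thus $E_\eta[g(u_0)\tilde g(u_h)]$ is continuously differentiable, and its derivative is the limiting series. The same argument applies to the two means, whose product has derivative zero at $\eta=0$.

It follows that $k=\sum_jk_j$, where $k_j(x)=E_0[g(u_0)\tilde g(u_h)\mid\epsilon_{-j}=x]$. Each $k_j$ is in $L^2(\varphi)$ with mean zero, and the bound on the gradient of $G_0$ gives $\|k_j\|_{L^2(\varphi)}=O(|v_j|)$. Weighting by $e^{zZ-z^2/2}$ shifts $\epsilon_{-j}$ by $z$. Independence of $u_0$ and $u_h$ then gives (A.1). $\square$

### A.2 Linear Independence of the Derivatives

Let $He_l$ be the monic Hermite polynomials, so that $\mathcal GHe_l(z)=z^l$ for $l\ge1$. Write
$$A_i(z)=\sum_{k\ge1}\alpha_{ik}z^k,\qquad\alpha_{ik}=E[g_i(Z)He_k(Z)]/k!,\qquad\alpha_k=(\alpha_{1k},\dots,\alpha_{Jk})'.$$
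No nontrivial combination of the $g_i$ is a polynomial. By completeness of the Hermite polynomials,
$$\{\alpha_k:k>k_0\}\text{ spans }\mathbb R^J\text{ for every }k_0.\tag{A.2}$$

Let $D$ be the smallest positive integer bounding the degrees of the polynomials in $\mathcal V$. Under Assumption 2(i), $D=1$. Let $n_l=\binom{l+q-1}{l}$ be the number of multi-indices $\mathbf m\in\mathbb N^q$ with $|\mathbf m|=l$. Increasing $H$ and $N$ only strengthens Proposition 1, so we assume $H\ge n_D$ and $N\ge2D$. Consider the functions
$$\sum_{j\ge0}A_i(c_jz)A_{i'}(c_{j+h}z),\qquad i,i'\le J,\quad1\le h\le H,\tag{A.3}$$
$$\sum_{j\ge0}A_i(c_jz)(c_{j+h}z)^l,\qquad i\le J,\quad1\le l\le D,\quad-H\le h\le n_l,\ h\ne0.\tag{A.4}$$

**Lemma A.2:** Under Assumptions 1 and 2, for almost every $\Lambda$, no nontrivial linear combination of the functions (A.3) and (A.4) is a polynomial of degree at most $N$.

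**Proof:**

*Step 1: Reduction to an identity in $\lambda$.* Each $c_j$ is a symmetric polynomial in $\lambda=(\lambda_1,\dots,\lambda_q)$, of degree exactly $j+1$ in $\lambda_1$. For distinct nonzero $\lambda_i$, put
$$\tilde c_j=\sum_i\omega_i\lambda_i^j\quad(j\in\mathbb Z),\qquad\omega_i=\frac{1-\lambda_i^2}{\lambda_i}\prod_{k\ne i}\frac{1-\lambda_i\lambda_k}{\lambda_i-\lambda_k}.$$
Partial fractions give
$$c_j=\tilde c_j\quad(j\ge1),\qquad\tilde c_0=c_0-1/c_0.\tag{A.5}$$
Summing geometric series shows that every Taylor coefficient of (A.3) and (A.4) is a real symmetric rational function of $\lambda$.

Form the matrix whose columns are these functions and whose rows are their coefficients of $z^n$, $n>N$. It suffices to show that it has full column rank over the field $\mathbb R(\lambda)$. Some maximal minor is then a nonzero rational function of the coefficients of $\Lambda$, and it vanishes only on a null set.

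Take a vector in the kernel. Collect its entries for (A.3) in $J\times J$ matrices $B_h$, and those for (A.4) in $J$-vectors $b_{l,h}$. Put $b_{l,h}=0$ outside the range in (A.4). After multiplication by a common factor, all entries are polynomials in $\lambda$ divisible by $\Delta=\prod_{i\le k}(1-\lambda_i\lambda_k)$. Let $d$ bound their total degrees. For every $n>N$,
$$\sum_{h=1}^H\ \sum_{\substack{k+l=n\\k,l\ge1}}P^h_{kl}(\lambda)\sum_{j\ge0}c_j^kc_{j+h}^l=0,\qquad P^h_{kl}=\alpha_k'B_h\alpha_l+\alpha_k'b_{l,h}+\alpha_l'b_{k,-h}.\tag{A.6}$$
The rest of the proof rests on the fact that $\deg P^h_{kl}\le d$ however large $n$ is.

*Step 2: $B_h=0$ when $q\ge2$.* Put $M=H(H+1)(d+1)$ and $k_0=\max\{N,d,(2H+1)M^2\}$. We show that $P^h_{kl}=0$ whenever $k,l>k_0$. For these indices $P^h_{kl}=\alpha_k'B_h\alpha_l$, so (A.2) then gives $B_h=0$.

Fix $n>2k_0$. For indeterminates $\xi=(\xi_1,\dots,\xi_q)$, let $p_j=\sum_i\lambda_i^j\xi_i$ and
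$$Q=\sum_h\sum_{k+l=n}P^h_{kl}\,p_0^kp_h^l=\sum_{|\mathbf m|=n}Q_{\mathbf m}(\lambda)\xi^{\mathbf m}.$$
For $j\ge1$, the substitution $\xi_i=\omega_i\lambda_i^j$ turns $p_h$ into $c_{j+h}$. The terms of (A.6) with $j=0$ are polynomials. Hence
$$\sum_{|\mathbf m|=n}Q_{\mathbf m}(\lambda)\frac{\omega^{\mathbf m}\lambda^{\mathbf m}}{1-\lambda^{\mathbf m}}\quad\text{is a polynomial in }\lambda.\tag{A.7}$$

The polynomials $1-\lambda^{\mathbf m}$, $|\mathbf m|=n$, are squarefree and pairwise coprime. Indeed, on their zero sets their gradients in logarithmic coordinates are the vectors $-\mathbf m$, which are nonzero and pairwise nonproportional.

Consider an irreducible factor of $1-\lambda^{\mathbf m}$. If it divides $\Delta$, it divides $Q_{\mathbf m}$. Otherwise it is neither a zero nor a pole of any $\omega_i$, since it does not vanish at the origin. Only the term $\mathbf m$ of (A.7) could have a pole along it, so it again divides $Q_{\mathbf m}$. Thus $1-\lambda^{\mathbf m}$ divides $Q_{\mathbf m}$ for every $\mathbf m$.

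Let $U$ be the substitution $\xi_i\mapsto\lambda_i\xi_i$, so that $Up_j=p_{j+1}$. We have shown that $Q=F-UF$ for a polynomial $F$ that is homogeneous of degree $n$ in $\xi$. On such polynomials, $U$ raises the total degree in $\lambda$ by $n$. Let $\Pi$ be the linear map that applies $U^{-\lfloor e/n\rfloor}$ to the part of total degree $e$ in $\lambda$. Then $\Pi U=\Pi$, and so $\Pi Q=0$.

Let $P^{h,e}_{kl}$ be the homogeneous part of degree $e$ of $P^h_{kl}$. For $0\le e_0<n$, the part of $\Pi Q$ of degree $e_0$ in $\lambda$ gives
$$\sum_{hl+e=e_0+jn}P^{h,e}_{n-l,l}(\lambda)\,p_{-j}^{\,n-l}\,p_{h-j}^{\,l}=0.\tag{A.8}$$
Here $1\le h\le H$, $0\le e\le d$ and $0\le j\le H$, and these three indices determine $l$. So (A.8) has at most $M$ terms.

Suppose that $P^{h,e}_{kl}\ne0$ for some $k,l>k_0$ with $k+l=n$. Choose $\lambda$ with nonzero coordinates and $|\lambda_1|\ne|\lambda_2|$ at which it does not vanish, and set $\xi=(x,1,0,\dots,0)$. Then $p_j=\lambda_1^j(x-x_j)$, where the points $x_j=-(\lambda_2/\lambda_1)^j$, $|j|\le H$, are distinct. The identity (A.8) containing this term becomes a linear relation among at most $M$ distinct monic polynomials of degree $n$. Each has exactly two distinct roots, both among the $x_j$. One of them, $R_0$, has a nonzero coefficient in the relation and root multiplicities $k$ and $l$.

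We now use the Wronskian method of Voloch (1985) and Brownawell and Masser (1986). Write $R_0$ as a combination, with nonzero coefficients, of linearly independent polynomials $R_1,\dots,R_m$ taken from the other terms. Any $m$ of $R_0,\dots,R_m$ form a basis of the same space. Up to a constant they therefore have the same Wronskian $W\ne0$, and $\deg W\le mn$. At each $x_j$, omitting the polynomial with the smallest order of vanishing gives
$$\mathrm{ord}_{x_j}W\ge\sum_{\nu=0}^m\mathrm{ord}_{x_j}R_\nu-\min_\nu\mathrm{ord}_{x_j}R_\nu-M^2.$$
Summing over the $2H+1$ points yields
$$\deg\gcd(R_0,\dots,R_m)\ge n-(2H+1)M^2>\max(k,l).$$
The greatest common divisor thus vanishes at both roots of $R_0$, say $x'$ and $x''$. Every $R_\nu$ is then of the form $(x-x')^i(x-x'')^{n-i}$. Distinct polynomials of this form are linearly independent, which is a contradiction.

*Step 3: $B_h=0$ when $q=1$.* Here Assumption 2(ii) holds, $c_0=-\lambda$, and $c_j=(1-\lambda^2)\lambda^{j-1}$ for $j\ge1$. Put $\tau=-\lambda/(1-\lambda^2)$ and divide (A.6) by $(1-\lambda^2)^n$. As power series at zero, all terms other than those with $j=1$ or $(j,h)=(0,1)$ are $O(\lambda^n)$. Hence
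$$\sum_{l=1}^{n-1}\Big[\sum_hP^h_{n-l,l}\lambda^{hl}+P^1_{l,n-l}\tau^l\Big]=O(\lambda^n).$$
The $l$th bracket is $O(\lambda^l)$. For $n-l>D$ it equals $\alpha_{n-l}'V_l(\lambda)$, where
$$V_l=\sum_{h=1}^H\lambda^{hl}(B_h\alpha_l+b_{l,h})+\tau^l(B_1'\alpha_l+b_{l,-1})$$
does not depend on $n$. Let $V_{l,e}$ be the coefficient of $\lambda^e$ in $V_l$. Then $\sum_{l\le e}\alpha_{n-l}'V_{l,e}=0$ for all large $n$. Equivalently, $\sum_{l\le e}z^lV_{l,e}'A(z)$ is a polynomial, where $A=(A_1,\dots,A_J)'$. Assumption 2(ii) gives $V_{l,e}=0$ for all $l$ and $e$, so $V_l=0$.

Take $l>\max(d,D)$. Since $\tau^l$ has a pole of order $l>d$ at $\lambda=1$, we must have $B_1'\alpha_l=0$. The polynomials $\lambda^{hl}B_h\alpha_l$ occupy disjoint ranges of degrees, so each of them vanishes. By (A.2), $B_h=0$.

*Step 4: $b_{l,h}=0$.* Identity (A.6) now reads
$$\sum_{j\ge0}c_j^{\,n-D}Y_j^{(n)}=0,\qquad Y_j^{(n)}=\sum_{l=1}^Dc_j^{\,D-l}\,\alpha_{n-l}'\sum_hb_{l,h}c_{j+h}^l,\tag{A.9}$$
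where $h$ runs over the range in (A.4). The sequences of polynomials $Y^{(n)}=(Y_j^{(n)})_{j\ge0}$ lie in one finite-dimensional real space. Its elements are summable in $j$ at each $\lambda\in(-1,1)^q$.

We claim that $Y^{(n)}=0$ for all large $n$. If not, normalize infinitely many nonzero $Y^{(n)}$ to have norm one. By a diagonal argument, pass to a subsequence along which:

- $\|Y_j^{(n)}\|^{1/n}\to t_j\in[0,1]$ for every $j$;
- $Y_j^{(n)}/\|Y_j^{(n)}\|\to\tilde Y_j\ne0$ whenever $t_j>0$.

Finitely many coordinates determine an element of the space, so some $t_j$ equals one.

The $c_j$ have different degrees and so are pairwise nonproportional. Avoiding countably many algebraic hypersurfaces, choose $\lambda\in(-1,1)^q$ so that, over the indices with $t_j>0$, the values $\tilde Y_j(\lambda)$ are nonzero and the numbers $t_j|c_j(\lambda)|$ are positive and distinct. Since $c_j\to0$, these numbers have a unique maximum. The tail $j>j_0$ of (A.9) is $O(\sup_{j>j_0}|c_j|^{n-D})$. Taking $j_0$ large, we see that one term of (A.9) is exponentially larger than the sum of all the others. This contradiction proves the claim.

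Consequently, for each $j$ and each real $\lambda$,
$$\sum_{l=1}^Dz^lc_j^{\,D-l}\Big(\sum_hb_{l,h}c_{j+h}^l\Big)'A(z)$$
is a polynomial in $z$. By Assumption 2(ii), or by (A.2) when $D=1$,
$$\sum_hb_{l,h}c_{j+h}^l=0\qquad\text{for all }j\ge0\text{ and }l\le D.\tag{A.10}$$

Fix $l$. For generic $\lambda$, the $\omega_i$ are nonzero, the numbers $\lambda^{\mathbf m}$ with $|\mathbf m|=l$ are distinct and nonzero, and $c_0^l\ne\tilde c_0^l$. Inserting (A.5) into (A.10) for $j>H$ and separating the exponentials in $j$ gives
$$\sum_hb_{l,h}(\lambda^{\mathbf m})^h=0\qquad\text{for every }|\mathbf m|=l.\tag{A.11}$$
Hence $\sum_hb_{l,h}\tilde c_{j+h}^l=0$ for every integer $j$.

Suppose that $-h_0<0$ is the most negative index with $b_{l,-h_0}\ne0$. Subtracting the last identity from (A.10) at $j=h_0$ gives $b_{l,-h_0}(c_0^l-\tilde c_0^l)=0$, which is impossible. Only $h=1,\dots,n_l$ remain, and then (A.11) is a nonsingular Vandermonde system. Thus all $b_{l,h}$ vanish, and the kernel is trivial. $\square$

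### A.3 Proof of Proposition 1

Take $\Lambda$ as in Lemma A.2, with distinct nonzero $\lambda_i$. Consider the equations
$$\mathrm{Cov}_\eta(g_i(u_0),g_{i'}(u_h))=0,\qquad\mathrm{Cov}_\eta(g_i(u_0),He_l(u_h))=0,\tag{A.12}$$
with indices as in (A.3) and (A.4), respectively.

We first check that they imply all the GCov conditions. Covariances between two polynomials of degree at most $D$ depend only on the first $2D$ moments of $f_\eta$, so they take their Gaussian value, zero.

It remains to treat the second equation in (A.12) for $h>n_l$. For $h\ge1$, let
$$S_h=\sum_{j\ge0}c_{j+h}\epsilon_{-j}=\sum_i\omega_i\lambda_i^h\sum_{j\ge0}\lambda_i^j\epsilon_{-j},\qquad\sigma_h^2=ES_h^2.$$
The variable $u_h-S_h$ is independent of $(u_0,S_h)$ and has the moments of $N(0,1-\sigma_h^2)$ up to order $N$. Therefore
$$E[He_l(u_h)\mid\epsilon_0,\epsilon_{-1},\dots]=\sigma_h^lHe_l(S_h/\sigma_h).$$
The right side is a homogeneous polynomial of degree $l$ in $(\lambda_1^h,\dots,\lambda_q^h)$. As a function of $h\ge1$, the covariance is thus a combination of at most $n_l$ exponentials. If it vanishes at $h=1,\dots,n_l$, it vanishes at every $h\ge1$.

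Let $m$ be the number of equations in (A.12). By Lemma A.1, they hold at $\eta=0$, and their derivatives are $m$ linear functionals on $\mathcal D_N$. Suppose a nontrivial combination of these functionals vanishes. The corresponding combination of the kernels $k$ is then a polynomial of degree at most $N$ almost everywhere, and so is its transform (A.1). This contradicts Lemma A.2.

We can therefore choose $\delta_1,\dots,\delta_m\in\mathcal D_N$ with a nonsingular Jacobian, and $\delta_0\in\mathcal D_N$ outside their span. The implicit function theorem gives solutions $\eta=(\eta_0,\dots,\eta_m)$ of (A.12) arbitrarily close to zero with $\eta_0\ne0$. If $J=0$ there are no equations, and any small $\eta_0\ne0$ will do. The density $f_0=f_\eta$ differs from $\varphi$ but has the same mean and variance, so it is not Gaussian. It has all the stated properties. $\square$

### A.4 Proof of Corollary 1

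If $|a(x)|\le C(1+|x|)$ for all $x$, Assumptions 1 and 2(i) hold with $q=2$, and Proposition 1 applies.

Otherwise there are points $x_n$ with $|a(x_n)|\ge2^n(1+|x_n|)$. Place mass $\varepsilon4^{-n}(1+|x_n|)^{-2}$ at $x_n$. For small $\varepsilon$, two further atoms complete this to a probability distribution with mean zero and variance one. It is non-Gaussian, and $E|a(\epsilon_t)|^2=\infty$. $\square$

### A.5 Proof of Proposition 2

Suppose that at least two $c_j$ are nonzero. If only finitely many were, the autocovariance at the distance between the first and the last would be nonzero. So infinitely many $c_j$ are nonzero, and they tend to zero.

Since $(u_t)$ is uncorrelated, the Fourier transform of $c$ has modulus one almost everywhere. The shifts of $c$ therefore form an orthonormal basis of $\ell^2(\mathbb Z)$. The sequence $m_j=E[e^{iu_0}\epsilon_{-j}]$ is in $\ell^2$ by Bessel's inequality, and
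$$\sum_jc_{j+h}m_j=E[e^{iu_0}u_h]=0\qquad(h\ne0).$$
Hence $m$ is a complex multiple of $c$.

Let $\hat f$ be the characteristic function of the errors. We have $Ee^{iu_0}=\prod_j\hat f(c_j)$, and its real part is at least $1-Eu_0^2/2=1/2$. So no factor vanishes, and
$$m_j=-i\,\frac{\hat f'(c_j)}{\hat f(c_j)}\,Ee^{iu_0}.$$
Let $\chi=|\hat f|^2$ be the characteristic function of $X=\epsilon_1-\epsilon_2$. Since $\chi'/\chi=2\,\mathrm{Re}(\hat f'/\hat f)$, there is a real $v$ such that
$$\chi'(x)=-vx\chi(x)\quad\text{along a sequence of nonzero }x\to0.\tag{A.13}$$

We finish with an induction on moments, of the kind used for characterization problems in Kagan, Linnik and Rao (1973). Suppose that $EX^{2n}<\infty$, as is the case for $n=1$. Then
$$\chi'(x)=P(x)+o(x^{2n-1}),\qquad-vx\chi(x)=Q(x)+O(x^{2n+1}),$$
where $P$ and $Q$ are Taylor polynomials of degree at most $2n-1$. By (A.13), $P=Q$. Their top coefficients give
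$$EX^{2n}=(2n-1)\,v\,EX^{2n-2},\tag{A.14}$$
and moreover $\chi'(x)-P(x)=O(x^{2n+1})$ along the sequence.

Now $\chi'(x)-P(x)=-E[X\rho_n(xX)]$, where $\rho_n(y)$ is $\sin y$ minus its Taylor polynomial of degree $2n-1$. For every real $y$, $(-1)^ny\rho_n(y)\ge0$. Thus $(-1)^nX\rho_n(xX)/x^{2n+1}$ is nonnegative and tends to $X^{2n+2}/(2n+1)!$. Fatou's lemma gives $EX^{2n+2}<\infty$.

So (A.14) holds for all $n$. The symmetric variable $X$ has the moments of $N(0,v)$ and is therefore normal. By the theorem of Cramér (1936), independent summands of a normal variable are normal. Hence $\epsilon_t$ is Gaussian. $\square$

### A.6 Proof of Corollary 2

Suppose that for each $H$ there is a distribution that satisfies the conditions and is at distance more than $\varepsilon$ from the normal. Since $(u_t)$ is uncorrelated,
$$\mathrm{Cov}(u_0^2,u_h^2)=(E\epsilon_t^4-3)\sum_jc_j^2c_{j+h}^2.$$
The sum is positive for some $h\ge1$, so $E\epsilon_t^4=3$ for all large $H$. A subsequence of the distributions therefore converges weakly with uniformly integrable squares. Under the quantile coupling, the errors and the residuals converge in $L^2$.

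The limit satisfies the hypotheses of Proposition 2, so it is standard normal. Weak convergence to a continuous law implies convergence in Kolmogorov distance, which is a contradiction. $\square$

### A.7 Proof of Proposition 3

Let $e_1,\dots,e_{K'}$, with $K'\le4$, be an orthonormal basis of the span in $\mathbb R^T$ of the centered vectors $(a_k^*(w_t))_{t\le T}$. The $h$th term of (1) equals
$$\sum_{i,k}\Big(\sum_{t=h+1}^Te_{i,t}\,e_{k,t-h}\Big)^2.\tag{A.15}$$
In particular, it is at least the squared sample cross-correlation at lag $h$ of any two of the transformations, in either order.

*Part (i).* This is a permutation moment calculation of the type in Dufour and Roy (1985). Let $e,\tilde e$ be unit vectors with zero sums. Put $\gamma=\sum_te_t\tilde e_t$ and $\vartheta=\sum_te_t^2\tilde e_t^2$. Sums over pairwise distinct indices satisfy
$$\sum e_i^2\tilde e_j^2=1-\vartheta\le1,\qquad\sum e_i\tilde e_je_j\tilde e_k=2\vartheta-\gamma^2\le2,\qquad\sum e_i\tilde e_je_k\tilde e_l=1+2\gamma^2-6\vartheta\le3.$$
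In the expansion of the square in (A.15), these three patterns occur at most $T$, $2T$ and $T^2$ times. For a uniform random permutation $\pi$ and $T\ge12$, it follows that
$$E_\pi\Big(\sum_te_{\pi(t)}\tilde e_{\pi(t-h)}\Big)^2\le\frac1{T-1}+\frac4{(T-1)(T-2)}+\frac{3T}{(T-1)(T-2)(T-3)}\le\frac2T.$$
Standardization commutes with permutations. Hence, for every data set and every $\beta$, the objective $L_T^\pi$ of the permuted residuals satisfies
$$E_\pi L_T^\pi(\beta,H)\le32H/T.\tag{A.16}$$
Exchangeability gives (i).

*Part (ii), finite variance.* The sequence $c(\beta)$ is continuous in $\beta$ and satisfies $|c_j(\beta)|\le C\varrho^{|j|}$ uniformly. It is nonzero, because its generating function is a product of nonzero analytic functions on an annulus. The variance of $u_t(\beta)$ is therefore bounded away from zero on $\mathcal K$.

Let $g$ be the identity, the cosine or the sine. Apply the uniform ergodic theorem, treating the mean and scale of the residuals as additional parameters in a compact set. For each $h\ne0$, the sample covariance of $g(w_t(\beta))$ and $w_{t+h}(\beta)$ converges uniformly on $\mathcal K$ to its population value, which is continuous in $\beta$.

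By Proposition 2, at each $\beta\in\mathcal K$ one of these limits is nonzero. By compactness, the largest of finitely many of them in absolute value is bounded away from zero on $\mathcal K$. The sample variances involved are at most one, so the sample correlations are at least as large in absolute value as the covariances. The claim follows from (A.15).

*Part (ii), infinite variance.* We show that for each $h\ge1$, the sample autocorrelation of $w_t(\beta)^2$ converges in probability, uniformly on $\mathcal K$, to
$$\frac{\sum_jc_j(\beta)^2c_{j+h}(\beta)^2}{\sum_jc_j(\beta)^4}.\tag{A.17}$$
This limit is continuous in $\beta$, and it is positive for some $h$ unless $\beta$ is correct. Compactness and (A.15) then finish the proof. Limits of this kind are known for regularly varying tails [Davis and Resnick (1985), Andrews and Davis (2013)]. The following argument needs no such assumption.

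Let $\Sigma_T=\sum_{t=1}^T\epsilon_t^4$, so that $\Sigma_T/T\to\infty$ almost surely. Put $x_t=\epsilon_t/\Sigma_T^{1/4}$ for $1\le t\le T$, and $x_t=0$ for other $t$ or if $\Sigma_T=0$. Eventually $\|x\|_4=1$. For any $R$, splitting at $|\epsilon_t|=R$ and applying the Cauchy-Schwarz inequality gives
$$T^{-1/2}\|x\|_2^2\le R^2\Big(\frac T{\Sigma_T}\Big)^{1/2}+\Big(\frac{\#\{1\le t\le T:|\epsilon_t|>R\}}T\Big)^{1/2}.$$
So $T^{-1/2}\|x\|_2^2\to0$ almost surely, and this quantity is at most one. By exchangeability, for $k\ne0$,
$$E\sum_tx_t^2x_{t+k}^2\le\frac{E\|x\|_2^4}{T-1}\to0.$$

Every sum $\sum_tx_{t-j_1}x_{t-j_2}x_{t-j_3}x_{t-j_4}$ is at most one in absolute value. By the last display and Cauchy-Schwarz, it tends to zero in mean unless the four indices coincide. Expanding the convolutions and using the uniform geometric bound on $c_j(\beta)$, we obtain, for each $h\ge0$,
$$\sup_{\beta\in\mathcal K}\Big|\sum_t(c*x)_t^2(c*x)_{t+h}^2-\sum_jc_j^2c_{j+h}^2\Big|=o_p(1).\tag{A.18}$$

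It remains to handle end effects and centering. All the following bounds are uniform in $\beta$. Let $v_t=\Sigma_T^{-1/4}\sum_jc_j\epsilon_{t-j}$ for $1\le t\le T$, and $v_t=0$ otherwise. The errors dated outside $[1,T]$ contribute to $v$ an $\ell^1$ norm of at most
$$C\,\Sigma_T^{-1/4}\sum_{i\ge0}\varrho^i\big(|\epsilon_{-i}|+|\epsilon_{T+1+i}|\big)=o_p(1),$$
where the series converges by the logarithmic moment. The part of $c*x$ outside $[1,T]$ has $\ell^1$ norm at most $C\sum_{t=1}^T\varrho^{\min(t,T+1-t)}|x_t|$. Its mean is $O(T^{-1/4})$, since $Ex_t^4\le1/T$. Hence $\|v-c*x\|_1=o_p(1)$ and $\|v\|_2=o_p(T^{1/4})$.

Subtracting the sample mean therefore changes $v$ by at most $T^{-1/4}\|v\|_2=o_p(1)$ in $\ell^4$. After squaring, subtracting the sample mean of the squares changes the vector by at most $T^{-1/2}\|v\|_2^2=o_p(1)$ in $\ell^2$. Up to a scalar factor, the centered squared residuals thus differ from $(c*x)^2$ by $o_p(1)$ in $\ell^2$. With (A.18), this proves (A.17). $\square$

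### A.8 Proof of Corollaries 3 and 4

For a MAR($r_0,s_0$) process, $\beta$ is correct if and only if
$$\Phi(z)\Psi(1/z)=cz^j\Phi_0(z)\Psi_0(1/z)$$
for some $c\ne0$ and some integer $j$. The right side has no roots on the unit circle. Comparing the roots outside the circle gives $\Phi=\Phi_0$, and comparing the nonzero roots inside gives $\Psi=\Psi_0$. So $\mathcal B_{r,s}$ contains a correct value exactly when $r\ge r_0$ and $s\ge s_0$, and that value is $\theta_0$.

By Proposition 3(i), $L_T(\theta_0,H_T)=O_p(H_T/T)$, which is $o_p(\sqrt{H_T/T})$. The objective is nondecreasing in $H$. Applying Proposition 3(ii) to the complement of an open neighborhood of $\theta_0$ proves Corollary 3(i). Applying it to each of the finitely many classes without a correct value proves Corollary 3(ii).

At a correct value the residuals are exchangeable, so the permutation p-value is valid, and $p_T(r,s)$ is at least as large. This proves the first part of Corollary 4. Finally, Markov's inequality and (A.16) give
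$$p_T(r,s)\le\frac{32H_T}{T\,\inf_{\mathcal B_{r,s}}L_T(\cdot,H_T)},$$
and the second part follows from Proposition 3(ii). $\square$
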